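\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Non-Bayesian Social Learning Can Succeed on Any Finite Union of Open Intervals of Self-Reliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-Bayesian social learning, each agent averages its own Bayesian update, weighted by its self-reliance, with the beliefs of its neighbors. Liu, Yan, Cheng and Zhao classified agents with imperfect signal structures as conservative, radical or negative. They showed that conservative networks learn at every self-reliance, and they advised against high self-reliance in mixed networks. We determine how far such conclusions can go when there are two states and a common self-reliance $\gamma$. The learning set of a network is the set of $\gamma\in(0,1)$ at which it learns the real state almost surely. For strongly connected aperiodic networks in which no agent finds the states observationally equivalent, we prove that the possible learning sets are exactly the finite unions of open intervals. Every endpoint can be prescribed, and binary signals suffice. If an uninformed agent is allowed, even finiteness fails: one explicit network of three agents learns at $\gamma=0.7$, fails at $0.97$, learns at $0.997$, fails at $0.9997$, and alternates forever. One conservative and one radical agent already suffice for arbitrarily many alternations.
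\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{nyone} who learns in a group has to decide how much to rely on personal evidence and how much on other people. When some members misread their evidence, it is natural to look for a safe range of self-reliance within which the group still finds the truth.

The model of \cite{jmst} makes this question precise. In every period, an agent applies Bayes' rule to a private signal. It gives the result a weight $\gamma$, its self-reliance, and gives the remaining weight to its neighbors' beliefs. With correct likelihoods and an identifiable state, a strongly connected network learns for every $\gamma\in(0,1)$.

Liu \emph{et al.} \cite{liu} allowed the likelihoods to be wrong. In their classification, negative agents learn a wrong state in isolation, while conservative and radical agents learn the real one. They showed that a network of conservative agents still learns for every $\gamma$. In their simulations, a network of conservative and negative agents learns at low and moderate $\gamma$ and fails at high $\gamma$. This led them to the strategy ``avoid overconfidence.''

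One might hope to strengthen these findings to a threshold theorem, or at least to a theorem that the successful values of $\gamma$ form an interval. We show that neither is possible, and we identify what holds instead. For two states and a common self-reliance, our contributions are the following.

1. Suppose that the network is strongly connected and aperiodic, and that no agent finds the two states observationally equivalent. Then the successful values of $\gamma$ form a finite union of open intervals (Proposition~\ref{P:finite}).

2. Every finite union of open intervals occurs, with exactly the prescribed endpoints. The network has binary signals, and it consists of conservative agents together with either three radical agents or four negative agents (Proposition~\ref{P:real}).

3. On a path of three agents whose middle agent is uninformed, success and failure can alternate infinitely often as $\gamma$ increases (Proposition~\ref{P:three}). With one conservative and one radical agent, the number of alternations can be arbitrarily large (Proposition~\ref{P:two}).

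Section~\ref{S:practice} draws the consequences for advice about self-reliance. All proofs are in the appendix.

\section{Related Literature}

The closest work is \cite{liu}, whose model and agent types we use. For correct likelihoods, the authors of \cite{jmt} linearize the belief dynamics and bound the learning rate by a Lyapunov exponent. In \cite{kayaalp}, the rate of the diffusion version of the rule is identified with such an exponent, and it is shown that one self-confident agent can slow the whole network. We use the same linearization and the same single-agent bound. In those papers the exponent is always negative. Our subject is the pattern of its signs.

Under log-linear aggregation, learning with wrong likelihoods is governed by a weighted sum of relative entropies \cite{nedic}. A common self-reliance does not change the sign of that sum. In \cite{bfr}, a single misspecified agent mixes its posterior with its own prior. With suitably vanishing weights on the posterior, its forecast approaches the best mixture of its models. We keep the weight fixed in time and compare all of its values on a network.

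Similar matrix products describe populations that disperse among patches in a random environment. There the sign of a Lyapunov exponent separates persistence from extinction \cite{bs}. In \cite{erss}, the growth rate for two statistically identical, uncorrelated patches is proved to be monotone in the dispersal rate. That paper also reports simulations with more patches in which the growth rate rises, falls and rises again. Non-monotonicity is therefore known in this related setting. We know of no earlier classification of the possible sign patterns, and of no earlier example with infinitely many changes between learning and failure.

Our constructions borrow three ideas. The analyticity of Lyapunov exponents is due to Ruelle \cite{ruelle} for the matrix entries and to Peres \cite{peres} for the probabilities, and Lemma~\ref{L:an} is a joint version of their results. Lemma~\ref{L:quad} is an instance of Gaussian quadrature for rational functions \cite{gautschi}. The three-agent example is inspired by Derrida and Hilhorst \cite{dh}. They predicted a power law for the exponent of weakly coupled $2\times2$ matrices, and found a log-periodic amplitude in a solvable case. The power law was proved for smooth distributions in \cite{ggg}. Our example uses discrete distributions, and we prove the bounds it needs directly.

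\section{Model, Assumptions and Main Question}

There are $N\ge2$ agents and two states $\theta_1,\theta_2$, of which $\theta_1$ is real. A stochastic matrix $P$ with zero diagonal describes how each agent divides its attention among its neighbors. Inequalities between vectors or matrices are entry-wise, and $\one$ is the all-ones vector.

\subsection{World and Private Signal Structures}

At each time $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set, drawn from its world signal structure $g_i$. Its private signal structure consists of the distributions $\ell_i^1$ and $\ell_i^2$ that it attributes to the two states. We do not require $\ell_i^1=g_i$. Its belief at time $t$ is $\mu_{i,t}$.

\begin{asspt}
Signals are independent across agents and times. The distributions $g_i,\ell_i^1,\ell_i^2$ and the initial beliefs $\mu_{i,0}$ are strictly positive.
\end{asspt}

\begin{asspt}
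The network is strongly connected, that is, $P$ is irreducible.
\end{asspt}

Both assumptions hold throughout. We write $v$ for the stationary distribution of $P$, and we call the network aperiodic if $P$ is aperiodic. Put
\[
Z_{i,t}=\frac{\ell_i^2(\omega_{i,t})}{\ell_i^1(\omega_{i,t})},\quad
h_i=\E\log Z_{i,t},\quad k_i=\log\E Z_{i,t}.
\]
Jensen's inequality gives $h_i\le k_i$.

\begin{defn}[\cite{liu}]
Agent $i$ is \textbf{positive} if $h_i<0$ and \textbf{negative} if $h_i>0$. A positive agent is \textbf{conservative} if $k_i<0$ and \textbf{radical} if $k_i>0$.
\end{defn}

The remaining case $h_i=0$ is the observational equivalence that \cite{liu} sets aside. We call a network \emph{nondegenerate} if $h_i\neq0$ for all $i$. An agent is \emph{uninformed} if $\ell_i^1=\ell_i^2$.

\subsection{Learning Rule and Learning Set}

With common self-reliance $\gamma\in(0,1)$, the beliefs $x_{i,t}=\mu_{i,t}(\theta_2)$ in the wrong state evolve by
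\begin{equation}\label{E:rule}
\begin{split}
x_{i,t+1}={}&\gamma\,\frac{Z_{i,t+1}x_{i,t}}{1-x_{i,t}+Z_{i,t+1}x_{i,t}}\\
&+(1-\gamma)\sum_jP_{ij}x_{j,t}.
\end{split}
\end{equation}
This is rule (3) of \cite{liu}. The network \emph{learns} if $x_t\to0$ almost surely. It \emph{fails} if $x_t\to0$ has probability zero.

\begin{defn}
Fix $P$ and all signal structures. The \textbf{learning set} $\G$ is the set of $\gamma\in(0,1)$ at which the network learns.
\end{defn}

By Lemma~\ref{L:crit}, $\G$ does not depend on the initial beliefs, and the network fails at every $\gamma\notin\G$.

\subsection{The Binary Case}

All of our constructions use two signals, with $\ell_i^1=(\alpha,1-\alpha)$ and $\ell_i^2=(\beta,1-\beta)$. Given $0<z_-<1<z_+$, the choice
\[
\alpha=\frac{z_+-1}{z_+-z_-},\qquad \beta=\alpha z_-
\]
gives the two signals the likelihood ratios $z_-$ and $z_+$. Their probabilities are set freely by $g_i$. We may therefore specify an agent by any two-point distribution of $Z_{i,t}$ with one value on each side of $1$.

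\subsection{Main Question}

For conservative networks, $\G=(0,1)$ by \cite[Proposition 3]{liu}. We ask what replaces this statement when other types are present.

\begin{question}\label{Q}
Which subsets of $(0,1)$ are learning sets?
\end{question}

\section{Restrictions on the Learning Set}

Near certainty in the real state, rule \eqref{E:rule} is approximated by multiplication by
\[
M_t=\gamma\operatorname{diag}(Z_{1,t},\dots,Z_{N,t})+(1-\gamma)P.
\]
Its Lyapunov exponent is
\begin{equation}\label{E:lyap}
\Lambda(\gamma)=\lim_{t\to\infty}\frac1t\log\|M_t\cdots M_1\|.
\end{equation}
Lemma~\ref{L:crit} shows that $\G=\{\gamma\in(0,1):\Lambda(\gamma)<0\}$. The regularity of $\Lambda$ then gives the following restrictions.

\begin{theorem}\label{P:finite}
Consider a nondegenerate network.
\begin{enumerate}[label=\alph*)]
\item For every $\delta\in(0,1)$, the set $\G\cap(\delta,1)$ is a finite union of open intervals. If the network is aperiodic, so is $\G$.
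\item If all agents are positive, the network learns for all $\gamma$ close enough to $1$. Otherwise it fails for all $\gamma$ close enough to $1$.
\item Suppose the network is aperiodic. For all small enough $\gamma$, it learns if $\sum_iv_ie^{k_i}<1$ and fails if $\sum_iv_ie^{k_i}>1$.
\end{enumerate}

Proof: \textnormal{Given in the appendix.}
\end{theorem}

Proposition 4 of \cite{liu} states that networks of radical agents remain uncertain. Part c) confirms their failure at small $\gamma$ on aperiodic networks. Part b) shows that the statement cannot hold for all $\gamma$. The reason is that a wrong belief may increase in conditional expectation and still vanish almost surely.

\section{Networks with Many Learning Intervals}

\subsection{Prescribing the Learning Set}

Our main result is a converse to Proposition~\ref{P:finite}.

\begin{theorem}\label{P:real}
Let $m\ge1$, and let $G\subseteq(0,1)$ be a union of at most $m$ open intervals. There is an aperiodic network with binary signals whose learning set is exactly $G$. It can be chosen to consist of
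\begin{enumerate}[label=\alph*)]
\item $m$ conservative agents and three radical agents, if $G$ contains an interval $(1-\delta,1)$;
\item $m+1$ conservative agents and four negative agents, otherwise.
\end{enumerate}

Proof: \textnormal{Given in the appendix.}
\end{theorem}

Together, the two propositions answer Question~\ref{Q} for nondegenerate aperiodic networks. Their learning sets are precisely the finite unions of open intervals. Those of networks of positive agents are precisely the ones that contain an interval $(1-\delta,1)$.

The construction has a core of three identical agents. Each receives, with a small probability $p$, a signal that lowers the core's average wrong belief by a factor of about $1-\gamma b$. Conservative advisers are attached to the core by weights of order $p$, and adviser $j$ usually sees the likelihood ratio $\kappa_j$. With suitable weights,
\begin{equation}\label{E:f}
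\lim_{p\downarrow0}\frac{\Lambda(\gamma)}{3p\gamma}=f(\gamma):=\sum_{j=0}^J\frac{a_j}{1-\gamma\kappa_j}-\int_0^b\frac{d\kappa}{1-\gamma\kappa},
\end{equation}
where $\kappa_0=0$ and the $a_j$ are arbitrary positive numbers.

The function $f$ is the error of a quadrature rule whose nodes are the advisers' likelihood ratios. Gaussian quadrature lets us prescribe all of its zeros while keeping the weights positive, as network weights must be. A small correction then makes the endpoints exact for $p>0$.

\subsection{Infinitely Many Intervals with Three Agents}

The next example shows that nondegeneracy cannot be dropped from the first assertion of Proposition~\ref{P:finite}a). It needs no tuning of weights.

\begin{theorem}\label{P:three}
Place three agents on an undirected path, and let each weight its neighbors equally. Let the middle agent be uninformed. Give both end agents
\[
g_i=\Big(\frac{100}{101},\frac1{101}\Big),\qquad \alpha=1-\beta=\frac{10^4}{10^4+1}.
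\]
For every integer $n\ge1$, at self-reliance
\[
\gamma=1-3\cdot10^{-n},
\]
the network learns if $n$ is odd and fails if $n$ is even.

Proof: \textnormal{Given in the appendix.}
\end{theorem}

The end agents are radical. They read a signal with odds $100:1$ as if they had seen it twice. Two effects compete in this network. Ordinary periods reduce the middle agent's wrong belief at a rate of about $1-\gamma$. Rare runs of misleading signals at an end agent increase it. Since $\E Z_{i,t}^{1/2}=1$ for the end agents, the two effects have the same order as $\gamma\to1$.

The net length of a run is an integer. The size of the second effect therefore depends on where $1-\gamma$ lies between consecutive powers of $100$, and this changes which effect prevails.

\subsection{Arbitrarily Many Intervals with Two Agents}

The networks in Proposition~\ref{P:real} grow with the number of intervals. If the endpoints are not prescribed, no growth is needed.

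\begin{theorem}\label{P:two}
For every $m\ge1$, there is a network of one conservative agent and one radical agent, both with binary signals, whose learning set has at least $m$ connected components.

Proof: \textnormal{Given in the appendix.}
\end{theorem}

Each of these two agents learns the real state when left alone.

\section{Consequences for Social Practice}\label{S:practice}

\subsection{What Can Be Recommended}

In an aperiodic network, very low self-reliance is safe if $\sum_iv_ie^{k_i}<1$. This gives a precise meaning to the requirement in \cite{liu} that conservative agents dominate. Very high self-reliance is safe if all agents are positive. In particular, an aperiodic network of radical agents is harmed by very low self-reliance and rescued by very high self-reliance.

\subsection{What Cannot Be Recommended}

Take any two disjoint finite sets of self-reliances. By Proposition~\ref{P:real}b), some network of conservative and negative agents learns on the first set and fails on the second. Success at finitely many trial values therefore guarantees nothing at any other value. Even in the population for which ``avoid overconfidence'' was proposed, a reduction of self-reliance can destroy learning, and a further reduction can restore it.

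These are worst-case statements. Our constructions use rare signals, and their exponents can be small. They do not show that repeated alternation is typical.

\section{Conclusion}

For two states and a common self-reliance, we have identified the learning sets of nondegenerate aperiodic networks as the finite unions of open intervals. Two positive agents can produce arbitrarily many intervals, and three agents can produce infinitely many if one is uninformed.

We have not determined whether the intervals of a nondegenerate periodic network can accumulate at $\gamma=0$. Our constructions also use agents of different kinds, so the learning sets of networks of identical radical agents remain to be classified.

\section*{Appendix: Proofs}

We begin with two lemmas on the exponent, which yield Proposition~\ref{P:finite}. Three further lemmas prepare the proof of Proposition~\ref{P:real}. A final lemma on stars gives Propositions~\ref{P:three} and \ref{P:two}.

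\subsection{Auxiliary Lemmas on the Exponent}

For $\gamma\in[0,1]$, the limit \eqref{E:lyap} exists almost surely and in mean \cite{fk}. For an operator norm, subadditivity shows that it equals $\inf_tt^{-1}\E\log\|M_t\cdots M_1\|$. It is monotone in the entries of the non-negative matrices. Keeping only one diagonal entry, as in \cite{kayaalp}, gives
\begin{equation}\label{E:diag}
\Lambda(\gamma)\ge\log\gamma+\max_ih_i.
\end{equation}

For fixed $\gamma\in(0,1)$, the entries of every product of $N$ consecutive matrices lie between two positive constants. So if $y_0$ is a positive vector, the coordinates of $y_t=M_t\cdots M_1y_0$ have uniformly bounded ratios, and each grows at rate $\Lambda$.

\begin{lemma}\label{L:crit}
Let $\gamma\in(0,1)$. The network learns if $\Lambda(\gamma)<0$ and fails if $\Lambda(\gamma)\ge0$.
\end{lemma}

\begin{proof}
The odds $x/(1-x)$ are convex in $x$, and a Bayesian update multiplies them by $Z_{i,t}$. The vector of odds therefore satisfies $o_t\le M_t\cdots M_1o_0$. This proves the first assertion.

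Now let $\Lambda\ge0$. If all agents are uninformed, $\min_ix_{i,t}$ is nondecreasing and the network fails. Otherwise some $Z_{i,t}$ has positive variance.

Let $r$ be the Perron eigenvalue of $\E M_1$, with positive left eigenvector $u$, and put $y_t=M_t\cdots M_1x_0$. The ratio $\xi=u^\top y_{t+1}/(r\,u^\top y_t)$ is bounded and has conditional mean $1$. Its conditional variance is bounded below, because signals are independent and the coordinates of $y_t$ are comparable. On a bounded range we have $\log\xi\le\xi-1-c(\xi-1)^2$ for some $c>0$. Hence $\Lambda<\log r$, and so $r>1$.

If $C$ bounds all likelihood ratios, then \eqref{E:rule} gives
\begin{equation}\label{E:low}
x_{t+1}\ge(1+C\|x_t\|_\infty)^{-1}M_{t+1}x_t.
\end{equation}
Choose $\delta>0$ with $r'=r/(1+C\delta)>1$. Fix $s$, and let $\tau$ be the first $t\ge s$ with $\|x_t\|_\infty>\delta$. For $s\le t<\tau$, the conditional mean of $u^\top x_{t+1}$ is at least $r'u^\top x_t$. Summing the increments gives
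\[
(r'-1)\,\E\sum_{s\le t<\tau}u^\top x_t\le u^\top\one.
\]
Since $s$ is arbitrary, $\sum_t\|x_t\|_\infty<\infty$ almost surely on the event $\{x_t\to0\}$. By \eqref{E:low}, we then have $y_t\to0$ on this event, and hence $\|M_t\cdots M_1\|\to0$.

The last event is a tail event, because every $M_s\cdots M_1\one$ is a positive vector. If it had positive probability, it would have probability one. We now use \cite[Lemma 3.4]{bp}: if i.i.d.\ matrices satisfy $\E\log^+\|A_1\|<\infty$ and $\|A_1\cdots A_t\|\to0$ almost surely, then their top Lyapunov exponent is negative. With $A_t=M_t^\top$, this contradicts $\Lambda\ge0$.
\end{proof}

\begin{lemma}\label{L:an}
Let finitely many matrices $A_s(z)$ and numbers $q_s(z)$ be real-analytic near a real parameter vector $z_0$, with $\sum_sq_s(z)=1$ and $q_s(z_0)\ge0$. Suppose that, for some $T$ and in some basis, all products of $T$ matrices $A_s(z_0)$ have positive entries. Then there is a real-analytic function near $z_0$ that equals the Lyapunov exponent of the i.i.d.\ product with probabilities $q_s(z)$, wherever these are non-negative.
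\end{lemma}

\begin{proof}
A change of basis preserves the exponent, and grouping factors into blocks multiplies it by the block length. We may thus assume that all $A_s(z_0)$ are positive. Put $\Phi_s(y)=A_sy/\one^\top A_sy$.

If a matrix has column sums $c_j$ and normalized columns $m_j$, the derivative of its map $\Phi$ in direction $w$ is
\[
\frac{\sum_jw_jc_j\,(m_j-\Phi(y))}{\sum_jy_jc_j}.
\]
For long products of our positive matrices, the ratios of the $c_j$ stay bounded. The $m_j$ become uniformly close to each other by Birkhoff's contraction theorem \cite{birkhoff}. After grouping again, we may assume that, at $z_0$, $\|D\Phi_s\|\le1/4$ on the probability simplex $\Delta$.

Let $O$ be the set of complex vectors with $\one^\top y=1$ that lie within a small fixed distance of $\Delta$. It is convex. For complex $z$ close enough to $z_0$:
\begin{itemize}
\item $\operatorname{Re}\one^\top A_sy$ is bounded below by a positive constant on $O$;
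\item each $\Phi_s$ maps $O$ into itself with Lipschitz constant $1/2$;
\item $\sum_s|q_s|\le3/2$.
\end{itemize}
Fix $y_0\in\Delta$, put $H(y)=\sum_sq_s\log\one^\top A_sy$, and define the holomorphic functions
\[
\Lambda_t(z)=\sum_{s_1,\dots,s_t}q_{s_1}\cdots q_{s_t}\,H(\Phi_{s_1}\circ\dots\circ\Phi_{s_t}(y_0)).
\]
Since $\sum_sq_s=1$ and $H$ is uniformly Lipschitz, we have $|\Lambda_{t+1}-\Lambda_t|\le C(3/4)^t$. The limit is therefore holomorphic, and it is real for real $z$. When $z$ is real and the $q_s$ are probabilities, $\Lambda_t$ is the expected logarithmic growth at step $t+1$. The limit is then the exponent.
\end{proof}

\subsection{Proof of Proposition \ref{P:finite}}

\begin{proof}
As an infimum of continuous functions, $\Lambda$ is upper semicontinuous on $[0,1]$. Also $\Lambda(1)=\max_ih_i$. With \eqref{E:diag}, this gives
\[
\lim_{\gamma\uparrow1}\Lambda(\gamma)=\max_ih_i\ne0.
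\]
Lemma~\ref{L:crit} now proves b).

Lemma~\ref{L:an} applies at every $\gamma\in(0,1)$. It also applies at $\gamma=0$ if $P$ is aperiodic, since a power of $P$ is then positive. Thus $\Lambda$ is analytic and has no zeros near $1$. It has finitely many zeros in $[\delta,1)$, and in $[0,1)$ in the aperiodic case. This proves a).

For c), put $\pi_{i,t}=v_iy_{i,t}/v^\top y_t$. Then
\[
\frac{v^\top y_{t+1}}{v^\top y_t}=1+\gamma\sum_i\pi_{i,t}(Z_{i,t+1}-1).
\]
A product of $T$ matrices equals $P^T+O_T(\gamma)$, and the powers $P^T$ tend to $\one v^\top$. By taking $T$ large and then $\gamma$ small, we make $\pi_t$ uniformly close to $v$ for all $t\ge T$. Hence $\Lambda(\gamma)/\gamma\to\sum_iv_ie^{k_i}-1$ as $\gamma\downarrow0$.
\end{proof}

\subsection{Auxiliary Lemmas for the Construction}

Fix constants $0<\gamma_-<\gamma_+<1$, $\zeta>1$ and $0<b<1/4$ such that
\begin{equation}\label{E:const}
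\max(\gamma_+,\gamma_-\zeta)<1-3b,\qquad\gamma_+\zeta>1.
\end{equation}
Let $\kappa_0=0$, $\kappa_1,\dots,\kappa_J\in(0,1)$ and $a_0,\dots,a_J>0$. Put
\begin{equation}\label{E:cw}
c=3\sum_{j=0}^J\frac{a_j}{1-\kappa_j},\quad
w_j=\frac{3a_j\kappa_j}{(1-\kappa_j)^2},\quad w=\sum_{j=1}^Jw_j.
\end{equation}
For small $p>0$, we use agents with the following likelihood ratios.
\begin{center}
\begin{tabular}{lcc}
\hline
Agent & Probability $1-p$ & Probability $p$\\
\hline
Core agent $i=1,2,3$ & $1+cp$ & $1-3b$\\
Adviser $j=1,\dots,J$ & $\kappa_j$ & $1+p$\\
Dissenter & $\zeta$ & $1/2$\\
\hline
\end{tabular}
\end{center}

The \emph{basic network} consists of the core and the advisers. In $P$, each adviser gives weight $1/3$ to each core agent. Each core agent gives weight $pw_j$ to adviser $j$ and weight $(1-pw)/2$ to each other core agent.

The \emph{extended network} adds the dissenter, who gives weight $1/3$ to each core agent. Each core agent multiplies its previous weights by $1-p^2$ and gives weight $p^2$ to the dissenter.

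Both networks are strongly connected and aperiodic. For small $p$, the advisers are conservative and the dissenter is negative.

Write $y_i$ for the core coordinates of a vector, $\bar y$ for their mean, and $\hat y_j$ for the other coordinates, which we call outer. In the basic network, one multiplication by $M_t$ gives
\begin{equation}\label{E:step}
\begin{split}
\bar y'={}&\frac13\sum_{i=1}^3\big[\gamma Z_i+(1-\gamma)(1-pw)\big]y_i\\
&+(1-\gamma)p\sum_{j=1}^Jw_j\hat y_j,\\
\hat y_j'={}&\gamma\hat Z_j\hat y_j+(1-\gamma)\bar y,
\end{split}
\end{equation}
where $\hat Z_j$ is the likelihood ratio of adviser $j$.

\begin{lemma}\label{L:first}
For the basic network, $F=\Lambda/(3p\gamma)$ extends to a real-analytic function of $(\gamma,a,\kappa,p)$ near every point with $\gamma\in[0,\gamma_+]$ and $p=0$. At $p=0$, it equals the function $f$ of \eqref{E:f}. The same holds for the extended network with $\gamma\in[0,\gamma_-]$.
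\end{lemma}

\begin{proof}
We first check the hypothesis of Lemma~\ref{L:an} at $p=0$, for all signal profiles, including those of probability zero.

At $p=0$ the core evolves on its own. Its matrices have row sums in $[1-3b,1]$, and a product of two of them has entries in $[(1-\gamma)^2/4,1]$. Start from a non-negative vector with nonzero core part. From the second step on, all coordinates are positive and the core coordinates have bounded ratios.

By \eqref{E:const}, the diagonal entry of every outer agent is at most some $\sigma<1-3b$. The ratio $r=\hat y_j/\min_iy_i$ therefore obeys
\[
r'\le\frac{\sigma r+C}{1-3b}.
\]
It eventually stays below a constant $C'$ that does not depend on the starting vector. For a given starting vector, the time needed is bounded over all signal sequences.

Choose $0<\delta<1/(NC')$. Take the basis formed by the core unit vectors $e_1,e_2,e_3$ and the vectors $\hat e_j+\delta(e_1+e_2+e_3)$, where the $\hat e_j$ are the outer unit vectors. The coordinates in this basis are $y_i-\delta\sum_j\hat y_j$ and $\hat y_j$. Every long enough product therefore sends each basis vector to a vector with positive coordinates. Lemma~\ref{L:an} gives local analytic extensions of $\Lambda$. They agree for $p\ge0$, so they fit together by the identity theorem.

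Next fix $\gamma>0$, $a$ and $\kappa$, and let $p\downarrow0$. Start inside the cone spanned by the basis. For small $p$, products of one fixed length still preserve this cone. The normalized vector $y/\bar y$ is thus bounded uniformly in time and in $p$.

Separate the cases of zero, one, and several rare signals in the core. By \eqref{E:step}, the conditional mean of $\log(\bar y'/\bar y)$ is $p\Psi(y/\bar y)+O(p^2)$, where
\[
\Psi(y)=\sum_{i=1}^3\log(1-\gamma by_i)+\gamma c+(1-\gamma)\sum_{j=1}^Jw_j(\hat y_j-1).
\]
The dissenter affects only the $O(p^2)$ term.

At $p=0$, and without rare signals, $y/\bar y$ converges uniformly on bounded sets to a vector $y^*$. Its core and adviser coordinates are
\[
y_i^*=1,\qquad\hat y_j^*=\frac{1-\gamma}{1-\gamma\kappa_j}.
\]
A rare signal occurs in the last $T$ periods with probability at most $NTp$. Averaging over time, letting $p\downarrow0$, and then letting $T\to\infty$, we obtain $\Lambda/p\to\Psi(y^*)$.

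We have $\log(1-\gamma b)=-\gamma\int_0^b(1-\gamma\kappa)^{-1}d\kappa$ and
\[
\frac1{1-\gamma\kappa}=\frac1{1-\kappa}-\frac{\kappa(1-\gamma)}{(1-\kappa)(1-\gamma\kappa)}.
\]
With \eqref{E:cw}, these identities give
\begin{equation}\label{E:psi}
\Psi(y^*)=3\gamma f(\gamma).
\end{equation}
In particular, the extension of $\Lambda$ vanishes at $p=0$. It also vanishes at $\gamma=0$, where $M_t=P$. Its quotient by $3p\gamma$ is therefore analytic, with the stated value at $p=0$.
\end{proof}

The next lemma controls the values of $\gamma$ near $1$, which Lemma~\ref{L:first} does not reach.

\begin{lemma}\label{L:upper}
For the basic network,
\[
\Lambda(\gamma)\le3p\gamma f(\gamma)+O(p^{3/2}),
\]
uniformly in $\gamma\in(0,1)$ and locally uniformly in $(a,\kappa)$.
\end{lemma}

\begin{proof}
For small $p$, define
\[
u_j=\frac{(1-\gamma)pw_j}{1-\sqrt p-\gamma\E\hat Z_j}>0,\qquad Q(y)=\bar y+\sum_ju_j\hat y_j.
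\]
Put $X_i=\gamma Z_i+(1-\gamma)(1-pw+\sum_ju_j)$. By \eqref{E:step}, the mean of $Q(y')$ over the advisers' new signals is
\[
\frac13\sum_{i=1}^3X_iy_i+(1-\sqrt p)\sum_ju_j\hat y_j.
\]
Apply Jensen's inequality to these signals. The expected logarithm of the last expression is concave and symmetric in $y_1,y_2,y_3$, since the $X_i$ are i.i.d. With $s=\bar y/Q(y)\in[0,1]$ and $\bar X=(X_1+X_2+X_3)/3$, it follows that
\[
\E\Big[\log\frac{Q(y')}{Q(y)}\,\Big|\,y\Big]\le\E\log\big(s\bar X+(1-s)(1-\sqrt p)\big).
\]
The right side is concave in $s$. Its derivative at $s=1$ is
\[
1-(1-\sqrt p)\,\E\bar X^{-1}=\sqrt p+O(p)>0.
\]
It is therefore largest at $s=1$, and so $\Lambda\le\E\log\bar X$. Finally, $u_j=pw_j\hat y_j^*+O(p^{3/2})$ gives $\E\log\bar X=p\Psi(y^*)+O(p^{3/2})$. The algebraic identity \eqref{E:psi} holds for all $\gamma\in(0,1)$ and completes the proof.
\end{proof}

\begin{lemma}\label{L:quad}
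Let $W$ be a real monic polynomial of degree $2m+1$ such that $D(\kappa)=\kappa^{2m+1}W(1/\kappa)$ is positive on $[0,b]$. There are nodes $0=\kappa_0<\kappa_1<\dots<\kappa_m<b$ and positive $a_0,\dots,a_m$, all analytic in the coefficients of $W$, for which the function in \eqref{E:f} is
\[
f_W(\gamma)=-W(\gamma)R_W(\gamma).
\]
Here $R_W(\gamma)$ is positive for $\gamma\in[0,1]$ and jointly analytic in $(\gamma,W)$. With $\Omega(\kappa)=\kappa\prod_{j=1}^m(\kappa-\kappa_j)^2$, it is
\begin{equation}\label{E:R}
R_W(\gamma)=\frac{1}{\prod_{j=1}^m(1-\gamma\kappa_j)^2}\int_0^b\frac{\Omega(\kappa)\,d\kappa}{(1-\gamma\kappa)D(\kappa)}.
\end{equation}
\end{lemma}

\begin{proof}
We use the Gauss--Radau rule for the measure $d\kappa/D(\kappa)$ on $[0,b]$ \cite{gautschi}. Its nodes are $0$ and the $m$ simple zeros in $(0,b)$ of the orthogonal polynomial of degree $m$ for $\kappa\,d\kappa/D(\kappa)$. Its weights $\nu_j$ are positive, and it is exact for polynomials of degree at most $2m$. The moments are analytic in $W$, and hence so are the nodes and weights. Put $a_j=\nu_jD(\kappa_j)$.

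For $\gamma\in(0,1]$, the polynomial
\[
D(\kappa)-\frac{W(\gamma)\,\Omega(\kappa)}{\prod_{j=1}^m(1-\gamma\kappa_j)^2}
\]
has degree at most $2m+1$ in $\kappa$ and vanishes at $\kappa=1/\gamma$. Its quotient by $1-\gamma\kappa$ is integrated exactly by the rule. Since $\Omega$ vanishes at every node,
\[
\int_0^b\frac{d\kappa}{1-\gamma\kappa}-W(\gamma)R_W(\gamma)=\sum_{j=0}^m\frac{a_j}{1-\gamma\kappa_j}.
\]
Continuity covers $\gamma=0$. Positivity and analyticity of $R_W$ follow from \eqref{E:R}.
\end{proof}

\subsection{Proof of Proposition \ref{P:real}}

\begin{proof}
\emph{Step 1: a polynomial with the required signs.}
List the endpoints in $(0,1)$ of the components of $G$, listing a point twice if two components share it. Let $V_0$ be the monic polynomial with these roots, and let $d\le2m$ be its degree. Put $W_0=V_0U$, where
\[
U(\gamma)=
\begin{cases}
(\gamma+1)^{2m+1-d}&\text{in case a)},\\
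(\gamma-2)(\gamma+1)^{2m-d}&\text{in case b)}.
\end{cases}
\]
Then $W_0$ is monic of degree $2m+1$, and
\[
G=\{\gamma\in(0,1):W_0(\gamma)>0\}.
\]

Choose $\gamma_-\in(0,1)$ above all roots of $V_0$, then $\gamma_+\in(\gamma_-,1)$, then $\zeta\in(1/\gamma_+,1/\gamma_-)$. Every small $b<1/4$ satisfies \eqref{E:const}. The roots of $W_0$ lie in $[-1,2]$, so Lemma~\ref{L:quad} applies to $W=VU$ for all monic $V$ of degree $d$ near $V_0$.

By \eqref{E:R}, $f_{W_0}(1)=O(b^{2m+2})$ as $b\downarrow0$. The value of $c$ in \eqref{E:cw} for $W_0$ is therefore
\[
c=3f_{W_0}(1)-3\log(1-b)=3b+\tfrac32b^2+O(b^3).
\]
Since $-\log(1-3b)=3b+\tfrac92b^2+O(b^3)$, we can fix $b$ so small that
\begin{equation}\label{E:rad}
3b<c<-\log(1-3b).
\end{equation}
These inequalities persist for $V$ near $V_0$.

\emph{Step 2: keeping the zeros in place.}
For an analytic function $\phi$, let $\mathcal J\phi\in\mathbb R^d$ list its values at the roots of $V_0$ and its derivatives at the double roots. Suppose $K(\gamma,V,s)$ is analytic near $[0,\gamma_-]\times\{V_*\}\times\{0\}$. Call $(V,s)$ \emph{tuned} for $K$ if
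\begin{itemize}
\item $K(\cdot,V,s)=-W_0R$ for some analytic $R$ that is positive on $[0,\gamma_-]$, and
\item the derivative of $\mathcal JK(\cdot,V,s)$ with respect to the $d$ coefficients of $V$ is invertible.
\end{itemize}
If $d=0$, the second condition is empty.

If $(V_*,0)$ is tuned, then for all small $s$ there is a tuned pair $(V_s,s)$, with $V_s\to V_*$ as $s\to0$. Indeed, the implicit function theorem gives an analytic $V_s$ with $\mathcal JK(\cdot,V_s,s)=0$. The quotient $-K(\gamma,V_s,s)/W_0(\gamma)$ is then analytic in $(\gamma,s)$. Its positivity on $[0,\gamma_-]$ and the invertibility of the derivative persist by continuity.

The function $f_{VU}=-VUR_{VU}$ satisfies both conditions at $V=V_0$. The first is clear. For the second, take a direction $\dot V$ of degree less than $d$. The derivative of $\mathcal Jf_{VU}$ in this direction is $-\mathcal J(\dot VUR_{W_0})$, because the other term is divisible by $V_0$. It vanishes only if $V_0$ divides $\dot V$, which forces $\dot V=0$.

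\emph{Step 3: case a).}
Use the basic network with the nodes and coefficients given by Lemma~\ref{L:quad} for $W=VU$. By Lemma~\ref{L:first}, Step 2 applies to $K=F$ with $s=p$. For all small $p>0$, it gives $V_p$ such that $\Lambda$ has exactly the sign of $-W_0$ on $(0,\gamma_-]$.

On $[\gamma_-,1]$ we have $W_0>0$. Thus $f_{V_pU}$ is bounded above there by a negative constant, uniformly for small $p$. Lemma~\ref{L:upper} gives $\Lambda<0$ on $[\gamma_-,1)$. By Lemma~\ref{L:crit}, the learning set is $G$.

For a core agent,
\begin{align*}
h_i&=p\,\big(c+\log(1-3b)\big)+O(p^2),\\
e^{k_i}-1&=p\,(c-3b)+O(p^2).
\end{align*}
By \eqref{E:rad}, the three core agents are radical for small $p$.

\emph{Step 4: case b).}
Add an adviser with $\kappa_{m+1}=1-\eta$ and $a_{m+1}=\eta$. The function in \eqref{E:f} becomes
\[
\tilde f(\gamma,V,\eta)=f_{VU}(\gamma)+\frac{\eta}{1-\gamma(1-\eta)}.
\]
It is analytic near $[0,\gamma_-]\times\{V_0\}\times\{0\}$. By Step 2, we can fix a small $\eta>0$ and a polynomial $V_*$ near $V_0$ such that $(V_*,\eta)$ is tuned for $\tilde f$. Since $W_0<0$ on $[\gamma_-,1]$, we may also require $\tilde f(\cdot,V_*,\eta)>0$ there.

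With this $\eta$ fixed, use the extended network. Lemma~\ref{L:first} lets us apply Step 2 again, to $K=F$ with $s=p$, starting from $V_*$. For all small $p>0$, we obtain a network whose exponent has exactly the sign of $-W_0$ on $(0,\gamma_-]$.

Deleting the dissenter's row and column leaves a matrix that is at least $1-p^2$ times the matrix of the basic network with the same parameters. Lemma~\ref{L:first} for the basic network therefore gives, uniformly on $[\gamma_-,\gamma_+]$,
\[
\Lambda\ge3p\gamma\big(\tilde f(\gamma,V_*,\eta)+o(1)\big)+\log(1-p^2)>0.
\]
On $[\gamma_+,1)$, inequality \eqref{E:diag} for the dissenter gives $\Lambda\ge\log(\gamma_+\zeta)-O(p)>0$. The learning set is again $G$.

The added adviser increases $c$ by $3$. Hence $c>3>-\log(1-3b)$, and the core agents are negative for small $p$. With the dissenter, there are four negative agents, and the $m+1$ advisers are conservative.
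\end{proof}

\subsection{An Auxiliary Lemma for Stars}

\begin{lemma}\label{L:star}
Consider a star with an uninformed center and $d\in\{1,2\}$ leaves, where each agent weights its neighbors equally. Each leaf has likelihood ratio $K>1$ with probability $p$, and $1/K$ with probability $q=1-p>p$. Put
\[
\rho=\frac qp,\quad\varepsilon=\frac{1-\gamma}\gamma,\quad\sigma=\frac{\varepsilon^2}d,\quad\lambda=\Lambda+\log(1+\varepsilon).
\]
Then
\begin{equation}\label{E:sup}
\lambda\le\frac d{q-p}\sum_{i\in\mathbb Z}\rho^{-i}\log(1+\sigma K^i),
\end{equation}
and, for every integer $l\ge1$,
\begin{equation}\label{E:slow}
\lambda\ge\frac{\log(1+\sigma K^l)}{2+\dfrac{q\,(\rho^l+2l+2)}{d\,(q-p)^2}}.
\end{equation}
\end{lemma}

\begin{proof}
The number $\lambda$ is the exponent of $M_t/\gamma$. With the center labeled $0$, these matrices act by
\[
y_0'=y_0+\frac\varepsilon d\sum_{j=1}^dy_j,\qquad y_j'=Z_jy_j+\varepsilon y_0.
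\]
Start from $y_{0,0}=1$ and $y_{j,0}=\varepsilon$. The sequence $y_{0,t}$ is nondecreasing and grows at rate $\lambda$.

For the upper bound, iteration gives
\[
y_{j,t}\le\varepsilon y_{0,t}\sum_{s=0}^tZ_{j,t}\cdots Z_{j,t-s+1},
\]
where the empty product is $1$. Let $S_s$ be the walk started at $0$ that steps up with probability $p$ and down with probability $q$. Since $\log(1+x)$ is subadditive on $[0,\infty)$,
\[
\E\log\frac{y_{0,t+1}}{y_{0,t}}\le d\sum_{s\ge0}\E\log(1+\sigma K^{S_s}).
\]
The expected number of visits of $S$ to $i$ is $\min(1,\rho^{-i})/(q-p)$. This proves \eqref{E:sup}.

For the lower bound, begin a cycle at a time $t_0$, and put $Y=y_{0,t_0}$. Define independent reflected walks by $R_{j,0}=0$ and
\[
R_{j,s+1}=\max\big(R_{j,s}+\log_KZ_{j,t_0+s+2},\,0\big).
\]
Induction gives $y_{j,t_0+1+s}\ge\varepsilon YK^{R_{j,s}}$. Let $\tau_j$ be the time at which $R_j$ first reaches $l$, and let $\tau=\min_j\tau_j$. Then
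\[
y_{0,t_0+\tau+2}\ge(1+\sigma K^l)Y.
\]
Start the next cycle at $t_0+\tau+2$. The cycle lengths are i.i.d.\ with finite mean, so
\[
\lambda\ge\frac{\log(1+\sigma K^l)}{\E\tau+2}.
\]

The function $\psi(R)=\rho^R-(q-p)R/q$ has expected increment $(q-p)^2/q$ at every state of the reflected walk, including $0$. Optional stopping gives
\[
\frac{d(q-p)^2}q\,\E\tau\le\E\sum_j\rho^{R_{j,\tau}}.
\]
For $d=1$, the right side is $\rho^l$. For $d=2$, it is at most
\[
\rho^l+\E\rho^{\min(R_{2,\tau_1},l)}+\E\rho^{\min(R_{1,\tau_2},l)}.
\]
At a fixed time $s$, $R_{j,s}$ has the law of $\max(S_0,\dots,S_s)$. Thus $\Pr(R_{j,s}\ge i)\le\rho^{-i}$, and $\E\rho^{\min(R_{j,s},l)}\le l+1$. Each $\tau_j$ is independent of the other walk, so both expectations above are at most $l+1$. This proves \eqref{E:slow}.
\end{proof}

\subsection{Proof of Proposition \ref{P:three}}

\begin{proof}
Apply Lemma~\ref{L:star} with $d=2$, $\rho=100$ and $K=10^4$. By Lemma~\ref{L:crit}, it suffices to compare $\lambda$ with $\log(1+\varepsilon)=-\log\gamma$.

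Let $n=2l$ be even. Then $\sigma K^l\ge9/2$. Since $q/(2(q-p)^2)<0.5153$, the denominator in \eqref{E:slow} is at most
\[
2+0.5153\,(10^n+n+2)\le0.556\cdot10^n.
\]
Therefore
\[
\lambda\ge\frac{\log5.5}{0.556}\,10^{-n}>3.06\cdot10^{-n}.
\]
The function $-\log(1-x)/x$ is increasing, and $-\log0.97<0.0305$. Hence $-\log\gamma<3.05\cdot10^{-n}$. So $\Lambda>0$, and the network fails.

Let $n$ be odd. Put $\chi(x)=\log(1+x^2)/x$ and
\[
u=10^{n-1}\sqrt\sigma=\frac{0.3}{\sqrt2\,\gamma}.
\]
Because $10^{n-1}$ is a power of $100$, inequality \eqref{E:sup} becomes
\[
\lambda\le\frac{101}{99}\sqrt2\,\varepsilon\sum_{i\in\mathbb Z}\chi(100^iu).
\]
We have $u\in(0.303,0.3031)$ for $n=1$, and $u\in(0.212,0.2128)$ for $n\ge3$. Also $\chi(x)\le x$, and $\chi$ is decreasing on $[3,\infty)$. These facts give the following upper bounds on the parts of the sum.
\begin{center}
\begin{tabular}{cccc}
\hline
 & $i\le0$ & $i=1$ & $i\ge2$\\
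\hline
$n=1$ & $0.307$ & $\chi(30)<0.227$ & $0.008$\\
$n\ge3$ & $0.215$ & $\chi(21)<0.291$ & $0.008$\\
\hline
\end{tabular}
\end{center}
In both cases the sum is below $0.55$, so $\lambda<0.8\,\varepsilon$. Since $\varepsilon\le3/7$, concavity gives
\[
\log(1+\varepsilon)\ge\tfrac73\log\big(\tfrac{10}7\big)\,\varepsilon>0.83\,\varepsilon.
\]
So $\Lambda<0$, and the network learns.
\end{proof}

\subsection{Proof of Proposition \ref{P:two}}

\begin{proof}
Apply Lemma~\ref{L:star} with $d=1$ and $K=4\rho^2$. The leaf is radical, since $q>p$ and $pK>1$. Let $\rho\to\infty$ with $l\in\{1,\dots,m\}$ fixed.

At $\varepsilon=(2\rho)^{-l}$ we have $\sigma K^l=1$. By \eqref{E:slow},
\[
\lambda\ge(1-o(1))\,(2^l\log2)\,\varepsilon>\varepsilon>\log(1+\varepsilon),
\]
so $\Lambda>0$.

At $\varepsilon=(2\rho)^{-l-1/2}$ we have $\sigma=K^{-l-1/2}$. By \eqref{E:sup},
\[
\lambda\le\frac{\rho^{-l}}{q-p}\sum_{i\in\mathbb Z}\rho^{-i}\log(1+K^{i-1/2}).
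\]
The terms with $i\le0$ sum to $O(1/\rho)$, and those with $i\ge1$ sum to $O(\rho^{-1}\log\rho)$. Hence $\lambda=o(\varepsilon)$, so $\Lambda<0$.

For one large $\rho$, the sign of $\Lambda$ therefore alternates strictly along $2m$ increasing values of $\gamma$. Now give the center the likelihood ratio $1-\eta$ with probability $2/3$ and $1+\eta$ with probability $1/3$. This makes it conservative. Every matrix entry changes by a factor in $[1-\eta,1+\eta]$, so $\Lambda$ changes by at most $-\log(1-\eta)$. For small $\eta>0$, all $2m$ signs are preserved. By Lemma~\ref{L:crit}, the learning set has at least $m$ components.
\end{proof}

\end{document}
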